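# A Short Analysis of Private Sparse Learning and Stochastic Convex Optimization with Heavy-tailed Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of the guarantee of Tao, Wu, Cheng and Wang for differentially private (DP) sparse learning, in which the gradient coordinates are only assumed to have bounded $(1+v)$-th moments, $v\in(0,1]$. We keep their algorithm and recover their excess risk $\widetilde O\big((s^*)^{\frac{1+2v}{1+v}}(\frac{\log d}{n\epsilon})^{\frac{2v}{1+v}}\big)$ with the same logarithmic factors. First, one scalar inequality controls both the bias and the fluctuation of a truncated mean. Second, private top-$s$ selection is an exact sparse projection of a nearby vector. Third, a point between the iterate and the optimum is the mean of a random sparse vector with small variance, so the usual analysis of projected gradient descent applies. We also use the scalar inequality to reprove their rates for convex and strongly convex losses.

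## 1 Introduction

Differentially Private Stochastic Convex Optimization (DP-SCO) asks for a near-minimizer of a population risk that reveals little about any one sample. Heavy tails make this harder, since gradients must be truncated before noise can hide them. [Tao *et al.*, 2022] treated gradients of possibly infinite variance. They gave upper bounds for convex losses, strongly convex losses and sparse learning (their Theorems 6, 7 and 10).

The sparse learning bound has by far the longest proof, and we take it as the main theorem. That proof follows [Jain *et al.*, 2014] and [Cai *et al.*, 2021]. It splits the gradient over differences and unions of three supports, and tracks the sampling error and two kinds of privacy noise on each piece. It takes about thirty numbered displays and five lemmas imported from those two papers. Over a convex set, by contrast, projected gradient descent can be analyzed with two inequalities. This suggests a question.

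*Do the same two inequalities suffice when the constraint is sparsity and the projection is private?*

We show that they do. Our contributions are the following.

- We bound the error of the truncated mean by a direct Chernoff argument, without separating bias from variance (Theorem 1).
- From this bound we recover the convex and strongly convex rates (Theorems 2 and 3). The convex case needs neither a covering argument nor smoothness.
- We prove the main theorem (Theorem 4) with no decomposition of the gradient and no contraction lemma for hard thresholding. The descent argument uses only that a projection is a nearest point.

The proofs are in the Appendix. The main theorem needs only the first paragraph of Appendix A, Appendix C, and the composition theorem for DP. The lower bounds of [Tao *et al.*, 2022] are separate results and are not treated here.

## 2 Related Work

DP-SCO with heavy-tailed gradients was introduced by [Wang *et al.*, 2020]. It was developed by [Kamath *et al.*, 2022; Asi *et al.*, 2024; Lowy, 2026], and in the sparse case by [Hu *et al.*, 2022]. These works assume at least two moments. Under a $(1+v)$-th moment, [Bubeck *et al.*, 2013] analyzed the truncated mean through Bernstein's inequality. Our argument for it uses the exponential moment method of [Catoni, 2012], which [Chen *et al.*, 2021] extended to infinite variance.

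Iterative hard thresholding [Blumensath and Davies, 2009] was analyzed for arbitrary restricted condition numbers by [Jain *et al.*, 2014]. The simplest analysis in function value that we know is that of [Liu and Barber, 2020], which rests on computing the relative concavity of the thresholding operator. Their constant in the sparsity level is better than ours. Their convergence theorem concerns exact gradients, exact thresholding and the best iterate, whereas here both operations are noisy and the last iterate is returned.

The private version of the method is due to [Cai *et al.*, 2021] and uses the Peeling mechanism [Dwork *et al.*, 2021]. Later analyses [Cai *et al.*, 2023; Tian *et al.*, 2025; Chang *et al.*, 2026] bound the distance to the true parameter of a regression model. They do not give Theorem 4, where the population gradient at the best sparse vector need not vanish.

Three further ideas are borrowed. Comparing a gradient step with a point on the segment towards the optimum is standard in convex optimization [Nesterov, 2013]. Unbiased random sparsification goes back to Maurey [Pisier, 1981] and was used for sparse optimization by [Shalev-Shwartz *et al.*, 2010]. Our treatment of data reuse in Theorem 2 is a max-information, or maximal leakage, argument [Dwork *et al.*, 2015; Issa *et al.*, 2023]. To our knowledge, the reduction in Lemma 3 and the analysis of hard thresholding through Lemma 4 are new.

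## 3 Preliminaries

The dataset $X$ consists of $n$ i.i.d. samples from $\mathcal D$. We write $f(w)=\mathbb E_{x\sim\mathcal D}\,\ell(w,x)$ for the population risk and assume, as usual, that $\nabla f(w)=\mathbb E\nabla\ell(w,x)$. A minimizer of $f$ over the constraint set $\mathcal W\subseteq\mathbb R^d$ is denoted by $w^*$, and $F(w)=f(w)-f(w^*)$ is the excess risk.

Unmarked norms are Euclidean, $n,d\ge2$, and $\widetilde O$ hides logarithmic factors. As in [Tao *et al.*, 2022], batch sizes and iteration counts are treated as positive integers.

**Definition 1** (Differential Privacy [Dwork *et al.*, 2006]). An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\mathbb P(\mathcal M(X)\in A)\le e^\epsilon\,\mathbb P(\mathcal M(X')\in A)+\delta$ for all events $A$ and all $X,X'$ that differ in one sample.

**Lemma 1** (Composition [Kairouz *et al.*, 2015]). For every $\delta_1\in(0,1)$, an adaptive composition of $k$ mechanisms, each $(\epsilon_0,\delta_0)$-DP, is $\big(\epsilon_0\sqrt{2k\log(1/\delta_1)}+k\epsilon_0^2/2,\ k\delta_0+\delta_1\big)$-DP.

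**Lemma 2** (Gaussian Mechanism [Dwork and Roth, 2014]). Let $0<\epsilon,\delta<1$. If changing one sample moves $q(X)$ by at most $\lambda$ in Euclidean norm, then $q(X)+\mathcal N\big(0,2\lambda^2\epsilon^{-2}\log(1.25/\delta)I\big)$ is $(\epsilon,\delta)$-DP.

**Definition 2** (Moment Bound). Fix $u>0$ and $v\in(0,1]$. The moment bound holds at $w$ if $\mathbb E|\nabla_j\ell(w,x)|^{1+v}\le u$ for all $j\in[d]$. By Jensen's inequality, it implies $\|\nabla f(w)\|_\infty\le u^{\frac1{1+v}}$.

## 4 One-dimensional Mean Estimation by Truncation

Let $\psi_B(y)=y\mathbf 1_{|y|\le B}$, applied coordinatewise to vectors. The following is the only statistical estimate that we need.

**Theorem 1.** Let $Z,Z_1,\dots,Z_N$ be i.i.d. with $\mathbb E|Z|^{1+v}\le u$, and let $a,B>0$.

(a) For either sign,
$$\mathbb P\Big(\pm\Big(\frac1N\sum_{i=1}^N\psi_B(Z_i)-\mathbb EZ\Big)\ge\frac u{B^v}+\frac{Ba}N\Big)\le e^{-a}.$$

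(b) Split the $\psi_B(Z_i)$ into $m$ equal groups, and let $M$ be the median of the group means. Then
$$\mathbb P\Big(|M-\mathbb EZ|\ge\frac u{B^v}+\frac{2B(a+m)}N\Big)\le2e^{-a}.$$

**Remark 1.** Theorem 1 replaces the Bernstein inequality, the von Bahr–Esseen inequality and the separate bias lemma used by [Tao *et al.*, 2022]. Sparse learning needs only part (a).

## 5 DP-SCO with Heavy-tailed Gradients

**Assumption 1.** The set $\mathcal W$ is closed and convex with diameter $\Delta$, and $f$ is convex. At every $w\in\mathcal W$, the moment bound holds and $\|\nabla f(w)\|\le R$.

**Algorithm 1** (Algorithms 2 and 3 of [Tao *et al.*, 2022]). Fix $w_0\in\mathcal W$. For $t=1,\dots,T$:

1. Choose a batch of size $N$ and a privacy budget $(\epsilon',\delta')$.
   - In the convex case, use all of $X$, with $\epsilon'=\frac{\epsilon}{2\sqrt{2T\log(2/\delta)}}$ and $\delta'=\frac\delta{2T}$.
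   - In the strongly convex case, use $n/T$ fresh samples, with $(\epsilon',\delta')=(\epsilon,\delta)$.
2. Form $\widehat g(w_{t-1})$ by applying the estimator of Theorem 1(b), with $B=\tau$, to each coordinate of the batch gradients at $w_{t-1}$.
3. Draw $\nu_t\sim\mathcal N(0,\sigma^2I)$, where $\sigma^2=8\tau^2m^2d\log(1.25/\delta')/(\epsilon'N)^2$.
4. Set $w_t=\mathrm{Proj}_{\mathcal W}\big(w_{t-1}-\eta(\widehat g(w_{t-1})+\nu_t)\big)$.

Changing one sample moves $\widehat g$ by at most $2\tau m\sqrt d/N$. Hence Algorithm 1 is $(\epsilon,\delta)$-DP for $0<\epsilon,\delta<1$, by Lemma 2 together with Lemma 1 or the disjointness of the batches.

**Theorem 2** (General Convex Case). Under Assumption 1, let $\tau=(\epsilon n/d^{3/2})^{\frac1{1+v}}$, $T=\frac{R^2\epsilon^2n^2}{\tau^2d^4}$, $\eta=\frac\Delta{R\sqrt T}$ and $1\le m\le\widetilde O(d)$. Then
$$\mathbb EF\Big(\frac1T\sum_{t=1}^Tw_t\Big)\le\widetilde O\Bigg(\Delta(1+u)^2\frac{d^{\frac{1+4v}{2+2v}}}{(\epsilon n)^{\frac v{1+v}}}\Bigg).$$

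**Theorem 3** (Strongly Convex Case). Under Assumption 1, suppose that $f$ is $\alpha$-strongly convex and $\beta$-smooth. Let $\eta=\frac1{\alpha+\beta}$, $T=\lceil4(1+\beta/\alpha)\log n\rceil$, $\tau=\big(\frac{u\epsilon n}{T\sqrt d}\big)^{\frac1{1+v}}$ and $1\le m\le\widetilde O(1)$. Then
$$\mathbb EF(w_T)\le\widetilde O\Bigg(\frac{\alpha+\beta}{\alpha^2}\,u^{\frac2{1+v}}\frac{d^{\frac{1+2v}{1+v}}}{(\epsilon n)^{\frac{2v}{1+v}}}\Bigg).$$

**Remark 2.** Theorem 2 gives the bound of Theorem 6 in [Tao *et al.*, 2022] without its second term. They write $u^2$ for $(1+u)^2$, absorbing the terms of their proof that are free of $u$. Their covering argument treats $\widehat g$ as Lipschitz in $w$, which truncation does not ensure. Our proof needs no continuity.

Theorem 3 implies the bound of their Theorem 7, because $\frac{\alpha+\beta}{\alpha^2}\le\frac{(\Delta+1)^2(\alpha+\beta)^2}{\alpha^2\beta}$. We use the value of $\tau$ from their proof, which differs from the one in their statement, and we make $T$ explicit.

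## 6 Private Sparse Learning with Heavy-tailed Gradients

Now let $\mathcal W=\{w:\|w\|_0\le s^*\}$. The algorithm works at a larger sparsity level $s$.

**Assumption 2.** Whenever $\|w-w'\|_0\le2s+s^*$,
$$\frac\mu2\|w'-w\|^2\le f(w')-f(w)-\langle\nabla f(w),w'-w\rangle\le\frac\gamma2\|w'-w\|^2.$$
Moreover, the moment bound holds at every $s$-sparse $w$ (Remark 4 weakens this).

The two inequalities are restricted strong convexity (RSC) and restricted strong smoothness (RSS). [Tao *et al.*, 2022] require RSS of each $\ell(\cdot,x)$, which implies it for $f$. Put $\kappa=\gamma/\mu$ and $\Lambda=\log(1/\delta)$.

**Algorithm 2** (Algorithms 4 and 5 of [Tao *et al.*, 2022]). Fix an $s$-sparse $w^1$, and split $X$ into batches $X_1,\dots,X_T$ of size $N=n/T$. Let $\lambda=2B\eta/N$ and $b=4\lambda\sqrt{2s\Lambda}/\epsilon$. For $t=1,\dots,T$:

1. Compute $\widetilde g^t=\frac1N\sum_{x\in X_t}\psi_B(\nabla\ell(w^t,x))$ and $z=w^t-\eta\widetilde g^t$.
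2. (Peeling) Start from $S=\emptyset$ and $w^{t+1}=0$. Repeat $s$ times, drawing every Laplace variable afresh:
   - add to $S$ the index $i\notin S$ that maximizes $|z_i|+\mathrm{Lap}(b)$;
   - set $w^{t+1}_i=z_i+\mathrm{Lap}(b)$.

Return $w^{\rm priv}=w^{T+1}$.

**Theorem 4** (Main Theorem). For $0<\epsilon<1$ and $0<\delta\le\frac12$, Algorithm 2 is $(\epsilon,\delta)$-DP. Suppose further that Assumption 2 holds, $\eta=\frac2{3\gamma}$, $\min\{36\kappa^2s^*,d\}\le s\le d$ and $T\ge6\kappa\log n$. Then for all $B>0$ and $\xi\in(0,1)$, with probability at least $1-\xi$,
$$F(w^{\rm priv})\le\frac{Cs}\mu\Bigg[\frac{u^{\frac2{1+v}}}n+\Bigg(\frac u{B^v}+\frac{BT\sqrt{s\Lambda}\,\big(\log\frac d\xi+\kappa\big)}{n\epsilon}\Bigg)^2\Bigg],\tag{1}$$
where $C$ is an absolute constant. In particular, take $s=O(\kappa^2s^*)$, $T=O(\kappa\log n)$ and $B=\Theta\Big(\big(\frac{\gamma un\epsilon}{T\log(d/\xi)\sqrt{s\Lambda}}\big)^{\frac1{1+v}}\Big)$. Then, with a constant depending only on $\gamma$ and $\mu$,
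$$F(w^{\rm priv})\le O\Bigg((s^*)^{\frac{1+2v}{1+v}}u^{\frac2{1+v}}\Bigg(\frac{\log n\,\log\frac d\xi\,\sqrt{\log\frac1\delta}}{n\epsilon}\Bigg)^{\frac{2v}{1+v}}\Bigg).\tag{2}$$

**Remark 3.** Inequality (2) is the conclusion of Theorem 10 in [Tao *et al.*, 2022], and $B$ is the value chosen in their proof. Their statement has $\log(dT/\xi)$ inside $B$. That choice is also covered by (1), and it puts the same logarithm in (2).

Their statement allows every $\delta<1$, but $\delta$ must stay away from $1$. Indeed, for $s=d$ Peeling simply adds $\mathrm{Lap}(b)$ noise. Testing at the midpoint of two inputs at distance $\lambda$ shows that privacy requires $1-\delta\le\frac12(1+e^\epsilon)e^{-\lambda/(2b)}$, which fails as $\delta\to1$. For $\delta>\frac12$, one can run the algorithm with $\delta=\frac12$.

**Remark 4.** Read literally, Assumption 2 asks too much, as does its original version. RSC makes $\nabla f$ unbounded along each coordinate axis, so no finite $u$ serves all sparse vectors. Our proof uses the moment bound only at the iterates. We show in Appendix C that it suffices to assume it on the bounded set
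$$\mathcal K=\big\{w:\|w\|_0\le s,\ F(w)\le\max\{F(w^1),\,21sE_1^2/\mu\}\big\},$$
where $E_1$ is defined in (5). With the parameters of (2), $E_1\to0$ as $n\to\infty$. For large $n$, a moment bound at the $s$-sparse points with $F(w)\le\max\{F(w^1),1\}$ is therefore enough. This holds, for example, in sparse mean estimation with finite $(1+v)$-th moments.

## A Proofs for Section 4

**Proof of Theorem 1.** For every real $y$,
$$e^{\psi_1(y)}\le1+y+|y|^{1+v}.$$
For $|y|\le1$ this follows from $e^y\le1+y+y^2$. For $|y|>1$ the left side is $1$, and $y+|y|^{1+v}\ge0$. Taking $y=Z/B$ gives
$$\mathbb Ee^{\psi_B(Z)/B}\le\exp\big(\mathbb EZ/B+u/B^{1+v}\big).$$
Independence and Markov's inequality give the upper tail in (a). Replacing $Z$ by $-Z$ gives the lower tail.

For (b), part (a) shows that a given group mean deviates by the stated amount, in a given direction, with probability at most $e^{-2(a+m)/m}$. If the median does so, then so do at least $m/2$ of the independent groups. This has probability at most $2^me^{-(a+m)}\le e^{-a}$. □

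## B Proofs for Section 5

**Proof of Theorem 2.** The parameters satisfy
$$A:=\frac{d^{\frac{1+4v}{2+2v}}}{(\epsilon n)^{\frac v{1+v}}}=\frac{\sqrt d}{\tau^v}=\frac{\tau d^2}{\epsilon n}=\frac R{\sqrt T}\le R,\qquad\eta=\frac{\Delta A}{R^2},\qquad d\sigma^2=\widetilde O\Big(\frac{m^2R^2}{d^2}\Big)=\widetilde O(R^2).$$

We first bound $e_t=\widehat g(w_t)-\nabla f(w_t)$, taking into account that $w_t$ depends on $X$. Given $X$ and the earlier noise, $w_t$ is the projection of a sample from $\mathcal N(c,r^2I)$, where $r=\eta\sigma$ and $\|c-w_0\|\le\rho:=\Delta+\eta\tau\sqrt d$. By Cauchy–Schwarz, every $y$ satisfies
$$\|y-w_0\|^2\le(\|y-c\|+\rho)^2\le(r^2+\rho^2)\big(\|y-c\|^2/r^2+1\big).$$
So the density of $\mathcal N(c,r^2I)$ is at most $e^K$ times that of the fixed distribution $\mathcal N(w_0,(r^2+\rho^2)I)$, where $K=\frac12+\frac d2\log(1+\rho^2/r^2)$. Since $\sigma\ge\tau\sqrt{dT}/(\epsilon n)$, we have $\rho/r\le d^{3/2}\sqrt T+n$, and so $K=\widetilde O(d)$.

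It follows that any event about $(X,w_t)$ is at most $e^K$ times as likely as the same event with $w_t$ replaced by a random point of $\mathcal W$ independent of $X$. Theorem 1(b) applies at that point. Thus, for all $a>0$,
$$\mathbb P\big(\|e_t\|_\infty\ge u/\tau^v+2\tau(a+m)/n\big)\le2de^{K-a}.$$
Integrating this tail gives $\mathbb E\|e_t\|^2\le V^2$, with
$$V=O\Big(\sqrt d\Big(\frac u{\tau^v}+\frac{\tau(m+K+\log2d)}n\Big)\Big)=\widetilde O\big((1+u)A\big).$$

Now let $G_t=\nabla f(w_t)+e_t+\nu_{t+1}$, adding one step after time $T$ for the analysis only. Projection is nonexpansive, so
$$2\eta\langle G_t,w_t-w^*\rangle\le\|w_t-w^*\|^2-\|w_{t+1}-w^*\|^2+\eta^2\|G_t\|^2.$$
The noise $\nu_{t+1}$ is centered and independent of $(X,w_t)$. Summing over $t$ and using convexity,
$$\mathbb EF\Big(\frac1T\sum_{t=1}^Tw_t\Big)\le\frac{\Delta^2}{2\eta T}+\Delta V+\eta(R^2+V^2+d\sigma^2)=\widetilde O\big(\Delta(1+u)^2A\big).\qquad\square$$

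**Proof of Theorem 3.** Consider one step from $w$ to $w^+$ with noisy gradient $g=\nabla f(w)+e$. The point $w^+$ minimizes $Q(y)=\langle g,y-w\rangle+\frac1{2\eta}\|y-w\|^2$ over $\mathcal W$. Since $Q(w)=0$ and $Q$ is $\frac1\eta$-strongly convex, $Q(w^+)\le-\frac1{2\eta}\|w^+-w\|^2$. Smoothness then gives
$$f(w^+)-f(w)\le Q(w^+)-\langle e,w^+-w\rangle\le\tfrac12Q(w^+)+\eta\|e\|^2.$$

Let $h=w^*-w$ and $\theta=\eta\alpha/2$. By $\langle e,h\rangle\le\frac\alpha4\|h\|^2+\frac1\alpha\|e\|^2$ and the strong convexity of $f$,
$$Q(w^+)\le Q(w+\theta h)=\theta\big(\langle g,h\rangle+\tfrac\alpha4\|h\|^2\big)\le\theta\big(-F(w)+\tfrac1\alpha\|e\|^2\big).$$
Together these give $F(w^+)\le(1-\frac\theta2)F(w)+\frac\theta2\cdot\frac5\alpha\|e\|^2$. By the choice of $T$,
$$\mathbb EF(w_T)\le\frac{F(w_0)}n+\frac5\alpha\max\mathbb E\|e\|^2,$$
where the maximum is over the $T$ steps.

Strong convexity gives $F(w_0)\le\|\nabla f(w_0)\|^2/(2\alpha)\le du^{\frac2{1+v}}/(2\alpha)$. Each batch is fresh, so Theorem 1(b) and the value of $\sigma$ give
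$$\mathbb E\|e\|^2=\widetilde O\Big(d\Big(\frac u{\tau^v}+\frac{\tau T\sqrt d}{\epsilon n}\Big)^2\Big)=\widetilde O\Big(du^{\frac2{1+v}}\Big(\frac{T\sqrt d}{\epsilon n}\Big)^{\frac{2v}{1+v}}\Big).$$
The claim follows from $T^{\frac{2v}{1+v}}\le T=\widetilde O((\alpha+\beta)/\alpha)$. □

## C Proofs for Section 6

Throughout this appendix, $\theta=\frac1{6\kappa}$, and $\eta$ and $s$ are as in Theorem 4. The first lemma moves all the privacy noise into the input of an exact projection.

**Lemma 3** (Peeling Is a Projection). Suppose Peeling maps $z$ to $w^+$, and all its Laplace variables have absolute value at most $\zeta$. Then $w^+$ is a nearest $s$-sparse vector to some $z'$ with $\|z'-z\|_\infty\le3\zeta$.

*Proof.* Let $i\in S$ and $j\notin S$. Index $j$ was available when $i$ was chosen, so $|z_j|\le|z_i|+2\zeta\le|w_i^+|+3\zeta$. Put $z'_i=w_i^+$ on $S$, and $z_j'=\operatorname{sign}(z_j)\max\{|z_j|-3\zeta,0\}$ off $S$. Then $w^+$ keeps $s$ entries of $z'$ of largest magnitude and sets the others to zero. □

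The second lemma takes the place of convexity of the constraint set.

**Lemma 4** (Random Sparse Step). Let $w$ be $s$-sparse and $h=w^*-w$. There is a random $s$-sparse vector $Y$ with
$$\mathbb E(Y-w)=\theta h,\qquad\mathbb E\|Y-w\|^2\le2\theta^2\|h\|^2.$$

*Proof.* Let $y=w+\theta h$. If $s=d$, take $Y=y$. Otherwise $p:=s^*/s\le\theta^2$. Give the elements of $J=\operatorname{supp}(w)\setminus\operatorname{supp}(w^*)$ distinct labels from $[s]$, and choose a uniformly random $s^*$-element subset of $[s]$. Obtain $Y$ from $y$ by zeroing the coordinates in $J$ whose label was chosen, and dividing the other coordinates in $J$ by $1-p$.

Then $\mathbb EY=y$. Also, $Y$ has at most $s-s^*$ nonzero entries in $J$ and at most $s^*$ outside $J$. On $J$ we have $y_j=-(1-\theta)h_j$, and $(1-\theta)^2\le1-p$. Therefore
$$\mathbb E\|Y-w\|^2=\theta^2\|h\|^2+\frac p{1-p}\sum_{j\in J}y_j^2\le(\theta^2+p)\|h\|^2\le2\theta^2\|h\|^2.\qquad\square$$

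**Lemma 5** (One Step). Let $w$ be $s$-sparse, let $g\in\mathbb R^d$, and let $w^+$ be a nearest $s$-sparse vector to $w-\eta g$. Then
$$F(w^+)\le(1-\theta)F(w)+\theta\cdot\frac{21s}\mu\|g-\nabla f(w)\|_\infty^2.$$

*Proof.* Let $e$ be the restriction of $g-\nabla f(w)$ to the union of the supports of $w$, $w^+$ and $w^*$. This union has at most $3s$ elements. Since $\frac1{2\eta}=\frac{3\gamma}4$, the point $w^+$ minimizes
$$Q(y)=\langle g,y-w\rangle+\tfrac{3\gamma}4\|y-w\|^2$$
over all $s$-sparse $y$. By RSS,
$$f(w^+)-f(w)\le Q(w^+)-\langle e,w^+-w\rangle-\tfrac\gamma4\|w^+-w\|^2\le Q(w^+)+\tfrac1\gamma\|e\|^2.\tag{3}$$
Take $Y$ and $h$ from Lemma 4. By $\langle e,h\rangle\le\frac\mu4\|h\|^2+\frac1\mu\|e\|^2$ and RSC,
$$Q(w^+)\le\mathbb EQ(Y)\le\theta\big(\langle g,h\rangle+\tfrac\mu4\|h\|^2\big)\le\theta\big(-F(w)+\tfrac1\mu\|e\|^2\big).\tag{4}$$
Substitute (4) into (3), and use $\frac1\gamma=\frac{6\theta}\mu$ and $\|e\|^2\le3s\|g-\nabla f(w)\|_\infty^2$. □

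**Proof of Theorem 4.** *Privacy.* The batches are disjoint, so it suffices to treat one iteration with $w^t$ fixed. Changing one sample moves each $z_j$ by at most $\lambda$. With the other Laplace variables fixed, index $i$ wins a selection when its own variable exceeds a threshold, and this threshold moves by at most $2\lambda$. A shift by $c$ changes the Laplace density by a factor of at most $e^{|c|/b}$. So selecting an index and releasing its value is $(3\lambda/b,0)$-DP. By Lemma 1, the $s$ rounds together are $(\epsilon_1,\delta)$-DP with
$$\epsilon_1=\frac{3\epsilon}4+\frac{9\epsilon^2}{64\Lambda}\le\epsilon,$$
since $\Lambda\ge\log2$.

*Utility.* Let $a_t=\log(8d^2/\xi)+T-t$. Call iteration $t$ *good* if
$$\|\widetilde g^t-\nabla f(w^t)\|_\infty\le u/B^v+Ba_t/N$$
and each of its at most $2d^2$ Laplace variables has absolute value at most $ba_t$. The batch $X_t$ is independent of the past. By Theorem 1(a) and the Laplace tail, iteration $t$ is the first bad one with probability at most $4d^2e^{-a_t}$. These probabilities sum to at most $\xi$.

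Suppose iteration $t$ is good. Write the vector $z'$ of Lemma 3 as $w^t-\eta g$. Then
$$\|g-\nabla f(w^t)\|_\infty\le\frac u{B^v}+\frac{Ba_t}N+\frac{3ba_t}\eta\le E_t:=\frac u{B^v}+\frac{36\,a_tBT\sqrt{s\Lambda}}{n\epsilon},\tag{5}$$
and Lemma 5 gives
$$F(w^{t+1})\le(1-\theta)F(w^t)+\theta\cdot21sE_t^2/\mu.$$
Since $E_t\le E_1$, the iterates lie in $\mathcal K$ up to the start of the first bad iteration. The moment bound is therefore needed only on $\mathcal K$, as claimed in Remark 4.

If all iterations are good, then
$$F(w^{T+1})\le(1-\theta)^TF(w^1)+\frac{21s}\mu\sum_{k=0}^{T-1}\theta(1-\theta)^kE_{T-k}^2.$$
For the first term, $(1-\theta)^T\le1/n$. Moreover, $h=w^*-w^1$ is $2s$-sparse, so RSC gives
$$F(w^1)\le\sqrt{2s}\,u^{\frac1{1+v}}\|h\|-\tfrac\mu2\|h\|^2\le su^{\frac2{1+v}}/\mu.$$
For the second term, use $a_{T-k}\le5\log(d/\xi)+k$, together with $\sum_k\theta(1-\theta)^k\le1$ and $\sum_k\theta(1-\theta)^kk^2\le2/\theta^2=72\kappa^2$. This proves (1).

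Finally, put $H=T\log(d/\xi)\sqrt{s\Lambda}/(n\epsilon)$, and treat $\gamma$ and $\mu$ as constants. For the stated $B$, both terms inside the square in (1) are $O\big(u^{\frac1{1+v}}H^{\frac v{1+v}}\big)$. Also $1/n=O\big(H^{\frac{2v}{1+v}}\big)$, because $H=\Omega(1/n)$ and $\frac{2v}{1+v}\le1$. Hence
$$F(w^{\rm priv})\le O\big(su^{\frac2{1+v}}H^{\frac{2v}{1+v}}\big),$$
which is (2). □
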